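# Boundedness and divergence of Bregman projections for inconsistent linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal projections onto finitely many polyhedra, taken in any order, form a bounded sequence even if the polyhedra have no common point. It has been proposed that the same holds for Bregman projections, and conjectured that strongly underrelaxed Bregman projections converge. We refute both statements with a strongly convex polynomial in three variables and four planes.

We also locate the point at which boundedness is lost. Let $f$ be supercoercive on $\mathbb R^n$, $n\ge2$, with a continuous positive definite Hessian, and let $\kappa_f(x)$ be its condition number on the ball with center $x$ and radius $\|x\|/2$. If $\kappa_f(x)=o(\|x\|^{2/(n-1)})$, all sequential, block-iterative and underrelaxed sequences of Bregman projections onto finitely many polyhedra are bounded. The condition $O(\|x\|^2)$ is not sufficient in the plane, and $O(\|x\|^{2/(n-2)})$ is not sufficient for $n\ge3$. Without a condition on $\kappa_f$, a finite family of hyperplanes guarantees boundedness exactly when it has a common point or all its members are parallel. Finally, we give an example in which the simultaneous method tends to infinity.

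## 1 Introduction

In this paper we study Bregman's method of successive projections [8] when the constraints are linear and have no common solution. For orthogonal projections, that is, for ART and its relatives, three facts are classical.

(A) Projections onto finitely many affine sets stay bounded in any order. This was proved for hyperplanes by Aharoni, Duchet and Wajnryb [2], and in general by Meshulam [15]. Bauschke and Tung extended it to polyhedra and studied it in Hilbert space [4, 5], and Reem and Censor treated perturbations and string averaging [17]. The boundedness theorems for the perceptron and the relaxation method [6, 3] are closely related.

(B) For linear equations, the cyclic method converges to a weighted least squares solution if its relaxation parameters tend to zero and have a divergent sum [10, 20, 9].

(C) The simultaneous method converges to a weighted least squares solution with a fixed relaxation parameter [13].

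The thesis [19] asks whether these facts survive when the Euclidean distance is replaced by a Bregman distance. Its Section 6.2 proposes that (A) holds for all Bregman projections onto affine sets and polyhedra. Its Section 2.5 conjectures an analogue of (B), and its Section 5.1 asks about both (B) and (C). As far as we know, the published theorems of type (A) all use the Euclidean geometry.

We work with Bregman functions whose zone is the whole space and whose Hessian is continuous and positive definite. Our results are the following.

1. Statement (A) holds, in a block-iterative form, if the local condition number $\kappa_f(x)$ is $o(\|x\|^{2/(n-1)})$ (Theorem 3.1.1). No separability is assumed.
2. This hypothesis is sharp for $n=2$ (Theorem 4.1.1). For $n\ge3$, statement (A) can fail with $\kappa_f(x)=O(\|x\|^{2/(n-2)})$ (Theorem 4.2.1). Thus any positive power of $\|x\|$ is too much in a sufficiently high dimension.
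3. Every inconsistent system of equations whose matrix has rank at least two violates (A) for some smooth strongly convex function (Theorem 4.1.1).
4. Statements (B) and (C) fail for Bregman projections, and the iterates can even tend to infinity (Theorems 5.1.1 and 5.2.1).

The proof of the positive result constructs one convex function that no projection can increase. As in [2, 15, 6], the subspaces spanned by the normals are treated according to their dimension. Invariant convex sets were used for a different boundedness problem in [1]. The example in Section 4.1 moves along nearly flat parts of level sets, an idea that goes back to Powell's example for coordinate descent [16]; see also [7].

## 2 The problem

### 2.1 Bregman functions and projections

Let $\mathcal B_n$ be the set of twice continuously differentiable functions $f:\mathbb R^n\to\mathbb R$ such that $\nabla^2f(x)$ is positive definite for every $x$ and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. These are Bregman functions with zone $\mathbb R^n$ [14]. The conjugate $g=f^*$ also belongs to $\mathcal B_n$, and $\nabla g=(\nabla f)^{-1}$; this follows from [18, Section 26] and the inverse function theorem. We may therefore specify $f$ through $g$.

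We always write $y=\nabla f(x)$. Since $\nabla f$ is a homeomorphism, $\|x\|\to\infty$ if and only if $\|y\|\to\infty$. The Bregman distance is
$$D_f(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle=f(z)+g(y)-\langle z,y\rangle. \tag{2.1}$$

The Bregman projection $x'=P_Cx$ minimizes $D_f(\cdot,x)$ over $C$. If $C$ is a nonempty polyhedron, the Kuhn-Tucker conditions show that $y-y'$ is a linear combination of the normals of the constraints that hold with equality at $x'$. For a hyperplane $\langle a,x\rangle=b$, we have
$$y'=y+\theta a,\qquad \langle a,\nabla g(y+\theta a)\rangle=b. \tag{2.2}$$
The left hand side of the last equation is strictly increasing in $\theta$, so $\theta$ is unique.

**Definition 2.1.1.** Let $\lambda\in(0,1]$. The *dual relaxation* of (2.2) replaces $\theta$ by $\lambda\theta$. The *parallel relaxation* of De Pierro and Iusem [14] replaces $b$ by $\lambda b+(1-\lambda)\langle a,x\rangle$. For a half-space, the step for its bounding hyperplane is taken only when the inequality is violated. ♢

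**Definition 2.1.2.** Let $L(x)$ and $\mu(x)$ be the largest and the smallest eigenvalue that $\nabla^2f$ takes on the closed ball $B(x,\|x\|/2)$. The *local condition number* of $f$ is $\kappa_f(x)=L(x)/\mu(x)$. ♢

### 2.2 The algorithm

Let $C_1,\dots,C_m$ be nonempty polyhedra. Their intersection may be empty.

**Algorithm 2.2.1. Block-iterative Bregman projections with arbitrary weights**

(i) **Initialization** $x^0\in\mathbb R^n$ is arbitrary.

(ii) **Iterative step** Choose any $\lambda_i^k\ge0$ with $\sum_i\lambda_i^k\le1$, and calculate $x^{k+1}$ from
$$\nabla f(x^{k+1})=\nabla f(x^k)+\sum_{i=1}^m\lambda_i^k\big(\nabla f(P_{C_i}x^k)-\nabla f(x^k)\big). \tag{2.3}$$
♢

This scheme contains sequential projections in any order, as well as the simultaneous method with one Bregman function [11]. By the monotonicity in (2.2), a parallel relaxation is a dual relaxation with some other parameter in $[0,1]$. Hence the scheme contains the method of [12] for linear constraints.

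It also contains the primal iterates of Bregman's method with dual variables [19, Algorithm 3.1.1]. There, each step parameter lies between zero and the exact parameter for the bounding hyperplane.

## 3 Boundedness results

### 3.1 Functions with a slowly growing condition number

**Theorem 3.1.1.** *Let $n\ge2$, and let $f\in\mathcal B_n$ satisfy*
$$\kappa_f(x)=o\big(\|x\|^{2/(n-1)}\big)\quad\text{as }\|x\|\to\infty. \tag{3.1}$$
*Then every sequence produced by Algorithm 2.2.1 is bounded. The bound depends on $f$, the polyhedra and $x^0$, but not on the weights.*

The condition number is bounded, for example, for every strongly convex $f\in\mathcal B_n$ with a Lipschitz gradient, for $\frac12\|x\|^2+\frac14\|x\|^4$, and for $(1+\|x\|^2)^{p/2}$ with $p>1$.

The proof rests on the next proposition. It assigns to each point $x$ a point $z$ that is exactly orthogonal to every normal to which $x$ is roughly orthogonal.

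**Proposition 3.1.2.** *Let $f$ be as in Theorem 3.1.1, let $U$ be a nonempty finite set of unit vectors, and let $\beta>0$. There is a function $\psi:\mathbb R^n\to[0,\infty)$ such that, for every $x$, the function $z\mapsto\psi(z)-D_f(z,x)$ attains its supremum, and every maximizer $z$ satisfies*
$$\langle a,z\rangle=0\quad\text{for all }a\in U\text{ with }|\langle a,x\rangle|\le\beta. \tag{3.2}$$

*Proof.* Let $\omega$ be the least positive distance from a member of $U$ to a subspace spanned by members of $U$, including the zero subspace. Put
$$\Gamma=2+(\beta+2)/\omega,\qquad A=\Gamma^2+3.$$
Choose $\varepsilon>0$ with $\Gamma(A\varepsilon)^{(n-1)/2}\le1/(10n)$, and put $k(z)=\varepsilon\|z\|^{2/(n-1)}$. By (3.1), there is $R>0$ such that $1\le\kappa_f(z)\le k(z)$ whenever $\|z\|\ge R$.

Let $V(z)$ be the span of the members of $U$ orthogonal to $z$, and let $r(z)=\dim V(z)$. Then $r(z)\le n-1$ for $z\ne0$. Let $L_r(z)$ be the maximum of $\|\nabla^2f\|$ on $B(z,r\|z\|/(2n))$. Define
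$$\psi(z)=A^rL_r(z)\,k(z)^{r-1}\qquad\text{if }\|z\|\ge R\text{ and }r=r(z)\ge1,$$
and $\psi(z)=0$ at all other nonzero points. Finally, choose $\psi(0)$ so large that
$$\psi(0)>D_f(0,x)+\psi(z)\quad\text{whenever }\|x\|\le2R\text{ and }0<\|z\|\le4R. \tag{3.3}$$
The function $r(\cdot)$ is upper semicontinuous, and the formula for $\psi$ is continuous in $z$ and increasing in $r$. Hence $\psi$ is upper semicontinuous.

We first locate the maximizers. For $\|z\|\ge R$, put $s(z)=(Ak(z))^{r(z)/2}$. Then
$$s(z)\ge1,\qquad \psi(z)\le\mu(z)s(z)^2,\qquad \Gamma s(z)\le\frac{\|z\|}{10n}. \tag{3.4}$$
If $x=z+de$ with $\|e\|=1$ and $d\ge0$, then
$$D_f(z,x)=\int_0^d t\,\langle\nabla^2f(z+te)e,e\rangle\,dt\ \ge\ \tfrac12\mu(z)\min\{d,\|z\|/2\}^2. \tag{3.5}$$

The value of $\psi-D_f(\cdot,x)$ at $x$ is nonnegative. So, apart from the origin, only points $z$ with $D_f(z,x)\le\psi(z)$ compete for the supremum. If such a point has $\|z\|<R$, then $z=x$. If it has $\|z\|\ge R$, then (3.4) and (3.5) give
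$$\|z-x\|\le2s(z). \tag{3.6}$$
In both cases $\|z\|\le2\|x\|$, so the supremum is attained. By (3.3), the origin is the only maximizer when $\|x\|\le2R$.

Suppose now that a maximizer $z$ violates (3.2) for some $a$. Then $z\ne0$, so $\|x\|>2R$ and $\|z\|\ge R$. Write $r=r(z)$ and $s=s(z)$. Since $\langle a,z\rangle\ne0$, we have $a\notin V(z)$. Let $z'$ be the orthogonal projection of $z$ onto $(V(z)+\mathbb Ra)^\perp$. By (3.6),
$$\|z-z'\|=\frac{|\langle a,z\rangle|}{\operatorname{dist}(a,V(z))}\le\frac{\beta+2s}{\omega}.$$
Thus $\|z'-z\|$ and $\|z'-x\|$ are both at most $\Gamma s\le\|z\|/(10n)$. In particular $\|z'\|>R$, and $r'=r(z')$ satisfies $r+1\le r'\le n-1$. Moreover,
$$\frac{r'}{2n}\|z'\|\ge\Big(\frac r{2n}+\frac1{10n}\Big)\|z\|.$$
Hence the ball that defines $L'=L_{r'}(z')$ contains both $x$ and the ball that defines $L_r(z)$. It follows that
$$\psi(z)\le L's^2,\qquad D_f(z',x)\le\tfrac12\Gamma^2L's^2.$$
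On the other hand, $\|z'\|\ge0.9\|z\|$ and $2r/(n-1)\le2$, so
$$\psi(z')\ge AL'\,(Ak(z'))^r\ge\tfrac12AL's^2.$$
Since $A=\Gamma^2+3$, we obtain $\psi(z')-D_f(z',x)>\psi(z)$. This contradicts the maximality of $z$. □

*Proof of Theorem 3.1.1.* Describe the polyhedra by finitely many inequalities $\langle a,x\rangle\le b$ with $\|a\|=1$. Let $U$ contain their normals, and let $\beta$ bound the numbers $|b|$. With $\psi$ from Proposition 3.1.2, define
$$W(y)=\sup_z\,\{\langle z,y\rangle-f(z)+\psi(z)\}=g(y)+\max_z\,\{\psi(z)-D_f(z,x)\}.$$
The function $W$ is finite and convex, and $W\ge g$.

Let $x'=P_{C_i}x$, and let $z$ be a maximizer associated with $x'$. The vector $y-y'$ is a combination of normals $a$ for which $|\langle a,x'\rangle|\le\beta$. By (3.2), $\langle z,y-y'\rangle=0$. Therefore
$$W(y')=\langle z,y\rangle-f(z)+\psi(z)\le W(y).$$
By convexity, (2.3) gives $W(y^{k+1})\le W(y^k)$. Thus every $y^k$ lies in the compact set $\{g\le W(y^0)\}$, and $x^k=\nabla g(y^k)$ is bounded. □

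## 4 Sharpness of the growth condition

### 4.1 A characterization of the systems of equations

**Theorem 4.1.1.** *For a finite family of hyperplanes in $\mathbb R^n$, the following are equivalent.*

*(a) For every $f\in\mathcal B_n$, every sequence of successive Bregman projections onto members of the family is bounded.*

*(b) The hyperplanes have a common point, or they are all parallel.*

*If (b) fails, there is a $C^\infty$ function $f\in\mathcal B_n$ with*
$$I\preceq\nabla^2f(x)\preceq C(1+\|x\|^2)I \tag{4.1}$$
*and a sequence of exact projections, in a periodic order, such that $\|x^k\|\to\infty$.*

In particular, for $n=2$ the symbol $o$ in (3.1) cannot be replaced by $O$, even for the three side lines of a triangle. We first construct the function, then prove two propositions about it, and then prove the theorem.

Suppose that (b) fails, and take a minimal inconsistent subfamily $\langle a_k,x\rangle=b_k$, $k=1,\dots,m$. After multiplying its equations by nonzero numbers, we have
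$$\sum_ka_k=0,\qquad \beta:=\sum_kb_k>0. \tag{4.2}$$
By minimality, any $m-1$ of its normals are independent. Indices are read modulo $m$, and there are two cases.

*Case I: $m\ge3$.* On $V=\operatorname{span}\{a_k\}$, define linear forms by $u_l(a_k)=\delta_{l,k}-\delta_{l,k+1}$.

*Case II: $m=2$.* Give the two parallel hyperplanes the labels 1 and 3. Choose a hyperplane $\langle a_2,x\rangle=b_2$ of the family that is not parallel to them, and put $a_4=-a_2$, $b_4=-b_2$. Now set $m=4$, so that (4.2) still holds. On $V=\operatorname{span}\{a_1,a_2\}$, define $u_l(a_k)=\delta_{l,k}-\delta_{l,k+2}$.

We work in $V$; adding $\frac12\|\cdot\|^2$ on $V^\perp$ extends the example to $\mathbb R^n$. In both cases the forms $u_l$ sum to zero and vanish together only at the origin. So $M(y)=\max_lu_l(y)$ is comparable to $\|y\|$.

Put $\rho(y)=(1+\|y\|^2)^{1/2}$ and $C_0=1+2\max_k\|a_k\|$. Choose $C_1$ such that $\rho\le C_1M$ when $M\ge1$. These constants depend only on the normals. Multiplying $g$ and all the $b_k$ by the same positive number does not change the dual iterates. We may therefore assume that
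$$\beta\ge m(C_0+C_1)+1. \tag{4.3}$$

Choose linear forms $\tau_l$ such that
$$\tau_l(a_k)=b_k-C_0$$
for all $k\notin\{l-1,l\}$ in Case I, and for $k=l+1$ in Case II. Let $\varphi$ be a smooth, convex, nondecreasing function that is constant on $(-\infty,0]$ and equals $t^{3/2}$ for $t\ge1$. Let $\xi_1,\dots,\xi_m$ be independent random variables with a smooth density supported in $[0,1]$. Define
$$F_l=\varphi\circ u_l+\tau_l,\qquad g=\rho+\mathbb E\max_l\,(F_l+\rho\,\xi_l). \tag{4.4}$$

Call $l$ *active* at $y$ if $F_l(y)\ge\max_jF_j(y)-\rho(y)$. The random index $\ell$ that attains the maximum in (4.4) is always active. As $M=M(y)\to\infty$,
$$l\text{ active}\quad\Longrightarrow\quad F_l=M^{3/2}+O(M)\ \text{ and }\ u_l=M+O(\sqrt M). \tag{4.5}$$

**Proposition 4.1.2.** *The function $f=g^*$ is $C^\infty$, and a positive multiple of it satisfies (4.1).*

*Proof.* The function $S(p)=\mathbb E\max_l(p_l+\xi_l)$ is smooth and convex, with a bounded Hessian, and $g=\rho+\rho S(F/\rho)$. Differentiation gives
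$$\nabla g=(1+\mathbb E\xi_\ell)\nabla\rho+\mathbb E\nabla F_\ell, \tag{4.6}$$
$$\nabla^2g=(1+\mathbb E\xi_\ell)\nabla^2\rho+\mathbb E\nabla^2F_\ell+\rho^{-1}J^T\nabla^2S(F/\rho)J.$$
The rows of $J$ are $\nabla F_l-(F_l/\rho)\nabla\rho=O(\rho^{1/2})$. Hence $\nabla^2g$ is bounded above. It is positive definite because $\nabla^2\rho$ is.

Let $\|y\|$ be large, let $h$ be a unit vector, and let $h_\perp$ be its component orthogonal to $y$. By (4.5),
$$\langle\nabla^2g\,h,h\rangle\ge\|h_\perp\|^2/\rho+c\rho^{-1/2}\,\mathbb E\,u_\ell(h)^2\ge c'/\rho.$$
The last inequality holds because $u_l(y/\|y\|)$ is bounded away from zero for active $l$. Finally, $g$ grows like $\|y\|^{3/2}$, so convexity gives $\|\nabla g(y)\|\ge c''\|y\|^{1/2}$ for large $\|y\|$. Inverting the Hessian completes the proof. □

**Proposition 4.1.3.** *Suppose that $M(y)$ is large and that $k-1$ is active at $y$. Let $y'=y+ta_k$ give the projection onto the $k$th hyperplane. Then $k$ is active at $y'$, $M(y')=M(y)+O(\sqrt{M(y)})$, and*
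$$F_k(y')\ge F_{k-1}(y)+t(b_k-C_0)-C_1M(y'). \tag{4.7}$$

*Proof.* The form $u_{k-1}$ is constant along the step. By (4.5), $M(y')\ge M(y)-O(\sqrt{M(y)})$, so $M(y')$ is large too.

Suppose that $k$ is not active at $y'$. Every active index $l$ then satisfies $\langle\nabla F_l(y'),a_k\rangle\le b_k-C_0$. Indeed, if $u_l(a_k)=-1$, this derivative is large and negative. If $u_l(a_k)=0$, it equals $b_k-C_0$, except for $l=k+1$ in Case II. That index is not active, since $u_{k+1}=-u_{k-1}<0$. Now (4.6) gives $\langle\nabla g(y'),a_k\rangle<b_k$, which contradicts (2.2). So $k$ is active.

Some other index is active as well. Otherwise (4.6) would give $\langle\nabla g(y'),a_k\rangle=\varphi'(u_k)+O(1)>b_k$. If $t\ge0$, no form other than $u_k$ increases, and if $t<0$, the form $u_k$ decreases. In either case some active form is at most $M(y)$ at $y'$. By (4.5), $M(y')\le M(y)+O(\sqrt{M(y)})$.

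Finally, $F_k(y')\ge F_{k-1}(y')-\rho(y')$ and $F_{k-1}(y')=F_{k-1}(y)+t(b_k-C_0)$. This proves (4.7). □

*Proof of Theorem 4.1.1.* If $z$ is a common point, then $D_f(z,x^k)$ is nonincreasing, and (2.1) shows that $y^k$ is bounded. If the hyperplanes are parallel, all the $y^k$ lie on one line. By (2.2), each hyperplane corresponds to a single point of that line. So (b) implies (a).

Suppose that (b) fails, and use (4.4). Take $y^0$ far out on a ray along which $u_m$ is strictly the largest form. Then $m$ is active at $y^0$. Project in the cyclic order, and write $y^k=y^{k-1}+t_ka_k$. As long as $M$ stays large, Proposition 4.1.3 shows that $k$ is active at $y^k$.

Let $k\ge m$ and $M=M(y^k)$. In Case I, each $u_l$ with $l\ne k+1$ has not changed since the most recent step with index $l$. So it equals $M+O(\sqrt M)$, and $u_{k+1}(y^k)=-(m-1)M+O(\sqrt M)$. In Case II, $u_{k+1}(y^k)=-u_{k-1}(y^{k-1})=-M+O(\sqrt M)$. Since $k+1$ is active after the next step,
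$$t_{k+1}=\nu M+O(\sqrt M),$$
where $\nu=m$ in Case I and $\nu=2$ in Case II.

Put $\Theta_k=F_k(y^k)$. Summing (4.7) over $m$ steps and using (4.3), we obtain
$$\Theta_{k+m}-\Theta_k\ge\big(\nu(\beta-mC_0)-mC_1\big)M-O(\sqrt M)\ge M.$$
By (4.5), $\Theta_k=M^{3/2}+O(M)$. Induction over the cycles now shows that $M(y^k)$ stays large and tends to infinity. Multiplying $f$ by a positive constant does not change its projections, so Proposition 4.1.2 gives (4.1). □

### 4.2 Higher dimensions

In the next construction, each coordinate amplifies the inconsistency passed to it by the preceding one.

**Theorem 4.2.1.** *For every $n\ge3$, there are a $C^\infty$ function $f\in\mathcal B_n$ with*
$$I\preceq\nabla^2f(x)\preceq C(1+\|x\|)^{2/(n-2)}I, \tag{4.8}$$
*a family of $2n-2$ hyperplanes, and a sequence of exact Bregman projections onto them such that $\|x^k\|\to\infty$.*

*Proof.* Put $N=n-1$, and write $y=(w,v_1,\dots,v_N)$ and $x=(x_0,x_1,\dots,x_N)$. Let
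$$\rho=(1+\|v\|^2)^{1/2},\qquad q=2-\tfrac2n,\qquad \varphi(v)=\varepsilon\rho^{-1/n}(v_1+\dots+v_{N-1}).$$
Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Define
$$g(y)=\tfrac12w^2+\rho^q/q+\chi(w\rho^{-q/2})\big(w\varphi+\tfrac12\varphi^2\big).$$

The Hessian of $\rho^q/q$ lies between $(q-1)\rho^{-2/n}I$ and $\rho^{-2/n}I$. The last term of $g$ is $O(\varepsilon\rho^q)$. Each derivative in $w$ multiplies this bound by $O(\rho^{-q/2})$, and each derivative in $v$ multiplies it by $O(\rho^{-1})$. Fix a sufficiently small $\varepsilon\in(0,\frac12)$. Then $g\in\mathcal B_n$, and $\nabla^2g$ lies between two positive multiples of $\operatorname{diag}(1,\rho^{-2/n}I)$.

Also $\nabla_vg=\rho^{q-2}v+O(\varepsilon\rho^{q-1})$, so $1+\|x\|\ge c\rho^{(n-2)/n}$. Hence a multiple of $f=g^*$ satisfies (4.8).

Define $c_1=\frac12$, $K_1=2$, and
$$c_{j+1}=\varepsilon c_j/6,\qquad K_{j+1}=c_{j+1}+4\varepsilon K_j.$$
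Put $b=1/c_N$. The hyperplanes are
$$E_j:\ x_j=0\quad(0\le j<N),\qquad G_1:\ x_1=b,\qquad G_j:\ x_0+x_j=0\quad(2\le j\le N).$$

Write $s=v_N$ and $\eta=s^{-1/n}$, where $s$ is large. Consider the region
$$|w|\le s^{1-1/n},\qquad |v_j|\le s^{1-1/(2n)}\quad(j<N). \tag{4.9}$$
There $g=\frac12(w+\varphi)^2+\rho^q/q$. Uniformly in this region as $s\to\infty$,
$$x_0=w+\varphi,\qquad x_j=(1+o(1))\eta^2v_j+x_0\,\partial_j\varphi\quad(1\le j\le N), \tag{4.10}$$
where $\partial_j\varphi=(1+o(1))\varepsilon\eta$ for $j<N$ and $\partial_N\varphi=o(\eta)$.

Call $v$ *admissible* if
$$0\le\eta^2v_j\le K_jb\eta^{1-j}\quad\text{for all }j<N.$$
All points used below have $v_j=O(s^{1-1/n})$ for $j<N$, and $w+\varphi=O(s^{1-2/n})$. They therefore lie in (4.9). In each of the following four moves we find the step from a sign change in (4.10), using the uniqueness in (2.2).

(i) Projection onto $E_0$ sets $w=-\varphi(v)$ and leaves $v$ unchanged.

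(ii) Suppose that $x_0=0$ and $0\le\eta^2v_1\le2b$. Projection onto $G_1$ changes only $v_1$. By (4.10), $x_1<b$ when $\eta^2v_1=b/2$, and $x_1>b$ when $\eta^2v_1=2b$. So the new value satisfies $b/2\le\eta^2v_1\le2b$.

(iii) Suppose that $x_0=0$ and $v_j>0$, where $1\le j<N$. Decreasing $v_j$ by $t$ gives
$$x_0=-(1+o(1))\varepsilon\eta t,\qquad x_j=(1+o(1))\eta^2(v_j-t)-(1+o(1))\varepsilon^2\eta^2t.$$
Projection onto $E_j$ therefore has $v_j/2<t<v_j$. It ends with $\varepsilon\eta v_j/3\le-x_0\le2\varepsilon\eta v_j$, where $v_j$ is the value before the step.

(iv) Suppose that $x_0=-X<0$ and $0\le\eta^2v_j\le X/2$, where $2\le j\le N$. Increasing both $w$ and $v_j$ by $t\in[0,2X]$ gives
$$x_0+x_j=-X+t+\eta^2v_j+o(X).$$
Projection onto $G_j$ therefore increases $v_j$ by an amount in $[X/3,2X]$.

We claim that for each $1\le j<N$ there is a finite procedure $S_j$ with the following effect. It starts from any point with admissible $v$, changes only $w,v_1,\dots,v_j$, and ends with admissible $v$ and
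$$2c_{j+1}b\eta^{-j}\le-x_0\le2\varepsilon K_jb\eta^{-j}. \tag{4.11}$$

For $S_1$, project onto $E_0,G_1,E_0,E_1$, and apply (i)–(iii).

Given $S_j$, with $j+1<N$, define $S_{j+1}$ as follows. While $\eta^2v_{j+1}<c_{j+1}b\eta^{-j}$, run $S_j$ and then project onto $G_{j+1}$. By (iv) and (4.11), this loop terminates, and then
$$c_{j+1}b\eta^{-j}\le\eta^2v_{j+1}\le K_{j+1}b\eta^{-j}.$$
Now project onto $E_0$ and $E_{j+1}$. Move (iii) gives (4.11) for $j+1$, which proves the claim.

After $S_{N-1}$, the choice of $b$ gives $-x_0\ge2\eta^{-(n-2)}=2\eta^2s$. By (iv), projection onto $G_N$ increases $s$ by at least $2/3$. The vector $v$ remains admissible, because the upper bounds on the $v_j$ increase with $s$. Start with $s$ large and all other dual coordinates zero, and repeat this construction. Then $s$ never decreases and tends to infinity. □

**Corollary 4.2.2.** *Let $\gamma_n$ be the supremum of the exponents $\gamma$ such that Algorithm 2.2.1 is bounded for all finite families of nonempty polyhedra and all $f\in\mathcal B_n$ with $\kappa_f(x)=O(\|x\|^\gamma)$. Then*
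$$\gamma_2=2,\qquad \frac2{n-1}\le\gamma_n\le\frac2{n-2}\quad(n\ge3).$$

*Proof.* Combine Theorems 3.1.1, 4.1.1 and 4.2.1. □

## 5 The underrelaxed and simultaneous methods

In this section we show that neither underrelaxation nor averaging prevents divergence. In a cyclic method, the parameter $\lambda_k$ is used for all steps of the $k$th sweep.

### 5.1 A polynomial example

**Theorem 5.1.1.** *The polynomial*
$$f(x)=\tfrac12\|x\|^2+\big(x_1^2+(x_2^2+x_3^2)^3\big)^2+\tfrac15x_1x_2x_3^8$$
*satisfies $\nabla^2f\succeq I$ on $\mathbb R^3$. Apply the cyclic method, with either kind of relaxation, to the planes*
$$x_2=1,\qquad x_1+x_3=0,\qquad x_2=-1,\qquad x_1-x_3=0.$$
*Assume one of the following:*

*(a) $\frac12\le\lambda_k\le1$ for all $k$;*

*(b) $c(k+1)^{-1/6}\le\lambda_k\le\frac12$ for all $k$, where $c>0$.*

*If $x^0=(0,0,\tau)$ and $\tau$ is sufficiently large, the third coordinate of the iterates tends to $+\infty$.*

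The theorem covers every constant parameter in $(0,1]$. It also covers $\lambda_k=\frac12(k+1)^{-1/6}$, which tends to zero and has a divergent sum.

*Proof.* Put $r^2=x_2^2+x_3^2$ and $N=x_1^2+r^6$. In a direction $(\alpha,\zeta)\in\mathbb R\times\mathbb R^2$, the second derivative of $N^2$ is at least $N(4\alpha^2+12r^4\|\zeta\|^2)$. The second derivative of $x_1x_2x_3^8$ has absolute value at most
$$18r^8|\alpha|\|\zeta\|+72|x_1|r^7\|\zeta\|^2\le N(9\alpha^2+45r^4\|\zeta\|^2).$$
Thus $p=f-\frac12\|\cdot\|^2$ is convex, and $\nabla^2f\succeq I$.

Next we change variables. We have $p(\sigma^3\xi_1,\sigma\xi_2,\sigma\xi_3)=\sigma^{12}p(\xi)$. Hence $\sigma^{-12}f(\sigma^3\xi_1,\sigma\xi_2,\sigma\xi_3)$ differs from $p(\xi)$ by a quadratic with coefficients $O(\sigma^{-6})$. At $\xi=(0,0,1)$,
$$\nabla p=(0,0,12),\qquad \nabla^2p=\begin{pmatrix}4&1/5&0\\1/5&12&0\\0&0&132\end{pmatrix}.$$
For large $\sigma$ and $(Z,Y,S)\in[-10,10]^3$, write
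$$y=\big(\sigma^8Z/5,\ \ 12\sigma^{10}Y,\ \ 12\sigma^{11}+\sigma^8S/5\big).$$
With $\delta=1/1200$, the inverse function theorem at $(0,0,1)$ gives $x_3=\sigma+O(1/\sigma)$ and
$$x_2=\frac{Y-\delta Z}{1-\delta}+O(1/\sigma),\qquad \frac{x_1\pm x_3}{\sigma^2}=\frac{Z-Y}{20(1-\delta)}+O(1/\sigma). \tag{5.1}$$
The first derivatives of the error terms with respect to $(Z,Y,S)$ are also $O(1/\sigma)$. Consequently, a parallel relaxation with parameter $\lambda$ is a dual relaxation with parameter $\lambda(1+O(1/\sigma))$.

At the start of each sweep, choose $\sigma$ so that $S=0$. Put $A=1$ in case (a) and $A=1/3$ in case (b). We show that the conditions
$$-A-0.01\le Y\le0.01,\qquad -2\le Z\le0.15 \tag{5.2}$$
are preserved by a sweep when $\sigma$ is large. They hold initially, since $Y=Z=0$.

The first and third steps change only $Y$. The second changes $Z$ and $S$ by equal amounts, and the fourth changes them by opposite amounts. By (5.1), the successive values are
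$$\begin{aligned}
Y_1&=(1-\lambda)Y+\lambda(1+e_1), & Z_1&=(1-\lambda)Z+\lambda(Y_1+e_2),\\
Y_2&=(1-\lambda)Y_1+\lambda(-1+e_3), & Z_2&=(1-\lambda)Z_1+\lambda(Y_2+e_4),
\end{aligned}$$
where all $|e_i|\le0.005$ and $e_2,e_4=O(1/\sigma)$. These points, and the corresponding exact projections, lie in $[-10,10]^3$.

Put $\vartheta=\lambda(2-\lambda)\ge\lambda$. Then
$$Y_2=(1-\vartheta)Y+\vartheta\Big(-\frac\lambda{2-\lambda}+e\Big),\qquad |e|\le0.005,$$
and $\lambda/(2-\lambda)\le A$. In particular, $Y_1\le\lambda+0.01$ and $Y_2\le0.01-\lambda^2$. Since $\lambda(1-2\lambda)\le1/8$,
$$(1-\vartheta)Z-1.02\vartheta\le Z_2\le(1-\vartheta)Z+\lambda^2(1-2\lambda)+0.015\vartheta\le(1-\vartheta)Z+0.14\vartheta.$$
So (5.2) holds for $(Y_2,Z_2)$ with a margin of at least $0.005\lambda$. At the end of the sweep $S=O(\lambda)$. Passing to the new value of $\sigma$ therefore changes $Y_2$ and $Z_2$ by only $O(\lambda\sigma^{-3})$, and (5.2) is preserved.

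It remains to estimate the growth of $\sigma$. In case (b), $Y_1\ge-\frac13-0.01$. In case (a), $Y_1\ge2\lambda-1-0.01\ge-0.01$. In both cases, for an absolute constant $K$, the sweep ends with
$$S=(Z_1-Z)-(Z_2-Z_1)=\lambda^2(1+2Y_1-Z+e_2-e_3)+\lambda(e_2-e_4)\ge\frac{\lambda^2}7-\frac{K\lambda}\sigma.$$
The new value $\sigma'$ satisfies $\sigma'^3=\sigma^3(1+S/(60\sigma^3))^{3/11}$. Hence, for large $\sigma_k$,
$$\lambda_k\sigma_k\ge56K\quad\Longrightarrow\quad\sigma_{k+1}^3\ge\sigma_k^3+\lambda_k^2/2000. \tag{5.3}$$

Take $c=1/2$ in case (a). If (5.3) has applied to the first $k$ sweeps, then
$$(\lambda_k\sigma_k)^3\ge c^3(k+1)^{-1/2}\big(\sigma_0^3+c^2k^{2/3}/2000\big).$$
For sufficiently large $\sigma_0$, the right hand side exceeds $(56K)^3$ for every $k$. By induction, (5.3) applies to all sweeps, and $\sigma_k\to\infty$. □

### 5.2 Arbitrary relaxation parameters with a divergent sum

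Theorem 5.1.1 requires the parameters to decrease slowly. The next theorem has no such restriction, so it also covers square summable parameters.

**Theorem 5.2.1.** *(a) There are a $C^\infty$ function $f\in\mathcal B_6$, eight hyperplanes, two half-spaces and a starting point such that the simultaneous method, that is, (2.3) with $\lambda_i^k=\lambda_k/10$, satisfies $\|x^k\|\to\infty$ for every sequence $\lambda_k\in(0,1]$ with $\sum_k\lambda_k=\infty$.*

*(b) There are a $C^\infty$ function $f\in\mathcal B_4$, three hyperplanes, two half-spaces, a starting point and a number $\bar\lambda>0$ such that the cyclic method with parallel relaxation satisfies $\|x^k\|\to\infty$ for every sequence $\lambda_k\in(0,\bar\lambda]$ with $\sum_k\lambda_k=\infty$.*

In both examples the hyperplanes sustain a rotation, and the half-spaces convert it into a drift. We begin with the conversion.

Write $y=(u,p,q)$ with $u\in\mathbb R^d$, $d\ge2$, and $p,q\in\mathbb R$. Let $x_p,x_q$ be the last two primal coordinates. Put $Q(p,q)=\frac12(p-2q)^2+\frac12q^2$ and
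$$g(y)=G(u)+\Lambda(y),\qquad \Lambda=\log\big(e^{Q(p,q)+\chi(u)}+e^{Q(q,p)-\chi(u)}\big). \tag{5.4}$$
The smooth functions $G$ and $\chi$ will be chosen below. The Hessian of $\Lambda$ dominates a convex combination of the Hessians of the two exponents. Hence $g$ is strongly convex if $\nabla^2G\pm\nabla^2\chi$ are uniformly positive definite.

The half-spaces are $x_p\ge0$ and $x_q\ge0$. The normals of the hyperplanes involve only the $u$ coordinates, and we start with $p=q=1$.

**Lemma 5.2.2.** *Assume that $g$ is strongly convex and that $\sum_k\lambda_k=\infty$. Let $u^k$ be the value of $u$ when the half-spaces are treated in iteration or sweep $k$, and put $z^k=u_1^k+iu_2^k$. Suppose that the $u^k$ lie in a compact set on which $\chi(u)=2u_1$, and that*
$$|z^k|\ge0.9,\qquad c\lambda_k\le\arg(z^{k+1}/z^k)\le\min\{C\lambda_k,1\} \tag{5.5}$$
*for some $c,C>0$. Then $\|x^k\|\to\infty$. The same holds if $z^{k+1}/z^k$ is replaced by $z^k/z^{k-1}$ in (5.5).*

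*Proof.* Only the half-space steps change $p$ and $q$, and they never decrease them. It suffices to rule out finite limits $\bar p$ and $\bar q$. Exchanging $p$ and $q$ and changing the sign of $\chi$ leaves (5.4) unchanged, so we treat only the case $\bar q\ge\bar p\ge1$. Differentiation gives
$$x_p=(5-4\varpi)p-2q,\qquad \varpi=\big(1+e^{-2(q^2-p^2)-2\chi(u)}\big)^{-1}.$$

If $|\arg z^k|\le\pi/4$, then $\chi(u^k)\ge1$. At $(u^k,\bar p,\bar q)$ this gives $\varpi\ge0.88$ and $x_p\le-1/2$. For all large $k$ in this sector, the actual iterate therefore has $x_p\le-1/4$. Since $\nabla^2g$ is bounded on compact sets, the step increases $p$ by at least $c'\lambda_k$, for a fixed $c'>0$.

By (5.5), $z^k$ makes infinitely many revolutions. In each one, the parameters used in this sector have a sum of at least $(\pi/2-1)/C$. Thus $p\to\infty$, a contradiction. □

*Proof of Theorem 5.2.1.* (a) Let $d=4$, and write $z=u_1+iu_2$, $z'=u_3+iu_4$ and $h(z)=(1+i)z/|z|$. Choose smooth functions $\varphi_1,\dots,\varphi_4$ such that $\varphi_j$ depends only on the three coordinates other than $u_j$, is supported in $[-3,3]^3$, and satisfies $|\varphi_j|\le2$. Require that
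$$\varphi_1+i\varphi_2=h(z'),\qquad \varphi_3+i\varphi_4=h(z)\qquad\text{when }1\le|z|,|z'|\le\sqrt2.$$
Let $\chi$ be smooth, supported in $[-3,3]^4$, and equal to $2u_1$ on $[-2,2]^4$.

For a sufficiently large $T$, there is a smooth, compactly supported function $\zeta$ that vanishes on $[-5,5]$ and satisfies $|\zeta''|\le1/4$, with $\zeta'=1$ within distance 2 of $T$ and of $-T$. Let $E$ be smooth and even, with $E''=K$ on $[-3,3]$, $E''=1$ outside $[-4,4]$, and $E''\ge1$ everywhere. Set
$$G(u)=\sum_{j=1}^4\big(E(u_j)-\zeta(u_j)\varphi_j(u)\big).$$

The four products $\zeta(u_j)\varphi_j$ and the function $\chi$ have disjoint supports. On the support of $\chi$, we have $\nabla^2G=KI$. On the support of the $j$th product, the $(j,j)$ entry of $\nabla^2G$ is at least $1/2$. The rest of that row is bounded independently of $K$, and the complementary block is $KI+O(1)$. So $g$ is strongly convex for large $K$.

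The hyperplanes are $x_j=\pm E'(T)$, $j=1,\dots,4$. For $u\in[-2,2]^4$, substitution in (2.2) shows that these projections replace $u_j$ by $\pm T+\varphi_j(u)$. The simultaneous step is therefore
$$u^{k+1}=u^k+t_k\big(\varphi(u^k)-u^k\big),\qquad t_k=\lambda_k/5.$$
Start with $z=z'=1$. By induction, $z=z'$, $1\le|z^k|\le\sqrt2$, and
$$z^{k+1}=\frac{z^k}{|z^k|}\big((1-t_k)|z^k|+t_k+it_k\big).$$
The argument increases by an amount in $[t_k/2,t_k]$, and Lemma 5.2.2 applies.

(b) Let $d=2$, identify $u$ with $z\in\mathbb C$, and put $\chi(u)=2u_1$. Let $\phi$ be smooth and compactly supported, with
$$\phi(z)=\tfrac1{18}\operatorname{Re}\big(z^4\bar z-2(1+i)z^3\big)\qquad\text{for }|z|\le2.$$
Take $G=K(\frac12|z|^2+\varepsilon\phi)$, where $K=\varepsilon^{-2}$ and $\varepsilon>0$ is small. Then $g$ is strongly convex. Let $a_1,a_2,a_3$ be the cube roots of unity, and use the hyperplanes $\langle a_j,(x_1,x_2)\rangle=K^2$, followed by the two half-spaces.

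The derivative in the direction $a_j$ is $\partial_j=a_j\partial_z+\bar a_j\partial_{\bar z}$. Hence, for $|z|\le2$,
$$-\sum_ja_j\partial_j^2\phi=-3\partial_z^2\phi=z(1+i-|z|^2).$$

The $u$ derivatives of $\Lambda$ of orders one to three are bounded uniformly in $y$. For $|z|\le3/2$ and small $\lambda$, the parallel relaxation for the $j$th hyperplane therefore has parameter
$$\theta_j=\lambda\frac{K^2-\partial_jg}{\partial_j^2g}+O_\varepsilon(\lambda^2)=\lambda K\big(1-\varepsilon\partial_j^2\phi+O(\varepsilon^2)\big)+O_\varepsilon(\lambda^2).$$
The errors are uniform in $p$ and $q$. Since $\sum_ja_j=0$, one sweep replaces $z$ by
$$z+t\big(z(1+i-|z|^2)+O(\varepsilon)+O_\varepsilon(\lambda)\big),\qquad t=\lambda/\varepsilon.$$

Choose first $\varepsilon$ and then $\bar\lambda$ sufficiently small. The annulus $0.9\le|z|\le1.1$ is then invariant, and the argument increases by an amount in $[t/2,2t]$ in each sweep. Starting from $z=1$, Lemma 5.2.2 applies. □

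## 6 New results, conclusion and future work

### 6.1 New results and conclusion

None of the three Euclidean facts recalled in Section 1 holds for general Bregman functions. In particular, statements (ii) and (iii) of [19, Section 6.2] and the conjecture of [19, Section 2.5] are false, and the simultaneous method need not converge. Theorem 4.1.1 shows that, apart from parallel hyperplanes, no inconsistent system of equations guarantees boundedness by itself.

A condition on the Bregman function restores boundedness. Within $\mathcal B_n$, the critical exponent for the growth of the local condition number is 2 in the plane and $2/n+O(n^{-2})$ in dimension $n$. Under (3.1), one convex function controls every choice of order, weights and underrelaxation.

### 6.2 Future work

We have not determined $\gamma_n$ exactly for $n\ge3$. Our theorems also concern only functions whose zone is $\mathbb R^n$, so they make no claim about the Shannon and Burg entropies. It would be interesting to know the least degree of a strongly convex polynomial whose Bregman projections onto finitely many hyperplanes can be unbounded. By Theorem 5.1.1, it is at most twelve.
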